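# Minimax row-wise estimation of mixed memberships with many, unbalanced and sparsely overlapping communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of the largest row-wise $l_1$ error under the mixed membership stochastic blockmodel, for any number $K$ of communities and with no balance condition. Let $\rho$ be the sparsity parameter, $\sigma$ the separation parameter and $\lambda$ the smallest eigenvalue of the Gram matrix of the memberships. A polynomial-time algorithm, given only the network and $K$, estimates every node that belongs to $s$ communities with error of order $\sqrt{s(s\log(eK/s)+\log n)/(\rho\sigma^2\lambda)}$ once $\rho\sigma^2\lambda^2/n$ exceeds a constant. We prove that this rate is optimal, and that no method is uniformly consistent when $\rho\sigma^2\lambda^2/n$ is below another constant. For balanced networks with bounded overlap, the dependence on $K$ becomes $K^{1/2}$, compared with $K^2$ in Qing's bound for SPACL and $K^{3/2}$ in the best bounds known to us. The case $s=K$ is extended to the degree corrected model.

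## 1 Introduction

The mixed membership stochastic blockmodel (MMSB) [1] gives each of $n$ nodes a probability vector over $K$ communities. The degree corrected mixed membership (DCMM) model [10] adds a degree parameter for each node. Most estimators with guarantees for individual nodes locate the corners of a simplex or cone formed by leading eigenvectors. Examples are Mixed-SCORE [10], SPACL [14] and SVM-cone [13]. Qing [18] reanalyses the last two. In the notation of Section 2, the main theorem there (Theorem 3.4, with the second bound of Lemma 3.3) reads

$$\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1=O\Big(\frac{K\,\kappa^{3/2}(\Pi'\Pi)\sqrt{n\log n}}{\sigma_K(\tilde P)\sqrt\rho\,\lambda_K(\Pi'\Pi)}\Big)\quad\text{if }\sigma_K(\Omega)\ge C\sqrt{\rho n\log n}.\tag{1.1}$$

That paper ends by asking for a consistency criterion that covers all methods, unbalanced networks and large $K$.

The strongest node-wise bounds we know are those of Jin, Ke and Luo [10] and Ke and Wang [11]. They assume balanced communities and grow like $K^{3/2}\sqrt{\log n}$. Ke and Wang also show that $K^{3/2}$ is unavoidable for the average error when memberships are unrestricted. Anandkumar et al. [2] exploit small overlap under a Dirichlet prior. Up to polylogarithmic factors, they bound column-wise errors and identify the large entries of $\Pi$. These results leave open the row-wise rate when communities are unbalanced or when each node belongs to few of them. We settle both cases under MMSB. Table 1 compares the rates.

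**Table 1.** Largest row-wise $l_1$ error for balanced networks, in units of $1/(\sigma\sqrt{\rho n})$.

| | error | effect of imbalance |
|---|---|---|
| [18] | $K^2\sqrt{\log n}$ | $\kappa^{3/2}(\Pi'\Pi)\,\lambda^{-1}$ |
| [10, 11] | $K^{3/2}\sqrt{\log n}$ | balance assumed |
| Ours, any memberships | $K\sqrt{K+\log n}$ | $\lambda^{-1/2}$ |
| Ours, $s$ communities per node | $\sqrt{Ks(s\log(eK/s)+\log n)}$ | $\lambda^{-1/2}$ |
| Ours, $s=O(1)$ | $\sqrt{K\log n}$ | $\lambda^{-1/2}$ |

We make three contributions.

(i) We give an estimator whose error adapts, node by node, to the unknown overlap (Theorem 3.3). No condition number appears, one pure node per community suffices, and the requirement on $\sigma_K(\Omega)$ has no logarithm.

(ii) We prove matching lower bounds for the rate and for the signal requirement (Theorem 4.1). They give a separation condition for all methods and growing $K$.

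(iii) Under DCMM we replace the factor $K^6\sqrt{\log n}$ of [18] by $K\sqrt{K+\log n}$ (Theorem 5.1).

Several ingredients are borrowed. Node splitting is used in [16] and [2]. Our vertex hunting step is in the spirit of the robust loners of [3]. The final fit is a Dantzig-type selector [6] with a noisy design [19]. It uses an approximate inverse as in [9] and a multiscale norm related to that of [4]. Adaptation to sparsity through a simplex constraint was observed for topic models in [5]. The impossibility proof uses the second moment method, as in [17].

Section 2 describes the model and the algorithm. Sections 3 and 4 give the upper and lower bounds, Section 5 treats DCMM, and Section 6 concludes. Proofs are in the appendices.

***Notations.*** We write $M'$ for the transpose and $\|\cdot\|$ for the Euclidean or spectral norm. The symbols $\sigma_k$, $\lambda_k$ and $\kappa$ denote singular values, eigenvalues and the condition number. The probability simplex in $\mathbb R^K$ is $\Delta_K$. Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $v$ of largest modulus, and set

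$$m=K+\log n,\qquad \phi(s)=\sqrt{s\log(eK/s)+\log n},\qquad \|v\|_\phi=\max_{s\in[K]}\frac{\|v\|_{(s)}}{\phi(s)}.$$

Since $\log n\le\phi(s)^2\le m$, we have $\|v\|/\sqrt m\le\|v\|_\phi\le\|v\|/\sqrt{\log n}$. We take $K\ge2$ and $n\ge3$, and fix $\alpha\ge1$. Constants $c,C$ depend only on $\alpha$ and may change from line to line. The constant $C_0$ is chosen last, large in terms of the others.

## 2 Mixed membership stochastic blockmodel

The adjacency matrix $A$ is symmetric with zero diagonal, and

$$\Omega=\rho\,\Pi\tilde P\Pi',\qquad A(i,j)\sim\mathrm{Bernoulli}(\Omega(i,j))\ \text{ independently for } i<j.$$

Here $0<\rho\le1$, the rows $\pi_i'$ of $\Pi$ lie in $\Delta_K$, and $\tilde P$ is symmetric and nonnegative with largest entry $1$. Self-loops, if observed, are discarded. We assume the usual identifiability conditions:

- (I1) $\tilde P$ is invertible.
- (I2) Every community $k$ has a pure node, that is, a node with $\pi_i=e_k$.

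Our starting point is an identity for the ideal case. If $V\in\mathbb R^{n\times K}$ and $V'\Pi$ is invertible, then

$$\Omega V(V'\Omega V)^{-1}=\Pi\,(V'\Pi)^{-1}.$$

The rows of this matrix form an exact simplex even when $V$ is a crude estimate of the eigenvectors. We therefore need $V$ only to constant accuracy, provided it is independent of the edges it multiplies. Algorithm 1 builds four conditionally independent noisy copies of one such simplex, which we call views.

**Algorithm 1 (Views).** Input: $A$, $K$.

1. Assign the nodes independently and uniformly to 13 groups: $S_0$, and $S_{(t,a)}$ for $t\in[4]$, $a\in\mathbb Z_3$. Set $a(i)=a$ for $i\in S_{(t,a)}$ and $a(i)=0$ for $i\in S_0$.
2. For each group $b$, let $\hat U_b$ hold orthonormal eigenvectors of $A(S_b,S_b)$ for the $K$ eigenvalues of largest modulus. Let $V_b$ minimize the largest Euclidean row norm subject to $\|V_b-\hat U_b\|\le1/4$. For $b\ne d$, set $H_{bd}=V_b'A(S_b,S_d)V_d$.
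3. For $i\in[n]$ and $t\in[4]$, set $(x_i^{(t)})'=A(i,S_b)V_bH_{0b}^{-1}$, where $b=(t,a(i)+1)$.
4. With $b=(1,1)$ and $d=(1,0)$, set
$$\hat\Omega(i,j)=(x_i^{(1)})'H_{0b}H_{db}^{-1}H_{d0}\,x_j^{(1)},\qquad \hat\rho=\max_{i,j}\hat\Omega(i,j),\qquad R=\sqrt{\hat\rho}\,H_{0b}^{-1}.$$

Each later step uses its own view. The vertex hunting routine is Algorithm 4 in Appendix A.

**Algorithm 2 (Membership estimation).** Input: $A$, $K$. Output: $\hat\Pi$.

1. Run Algorithm 1.
2. For $L=1/n,2/n,4/n,\dots$ with $L\le2$, run Algorithm 4 on the points $x_i^{(1)}$ with $\mathcal B=\{f:\|Rf\|\le L\}$. Stop at the first success and call its output $f_1,\dots,f_K$.
3. Set $i_k=\arg\max_i f_k'x_i^{(2)}$ for $k\in[K]$.
4. Let $F\in\mathbb R^{K\times K}$ minimize $J(F)=\max_k\|F'x_{i_k}^{(3)}-e_k\|_\phi+\|RF\|$.
5. For each $i$, set $\hat\pi_i=\arg\min_{w\in\Delta_K}\big\|F'\big(x_i^{(4)}-\sum_kw(k)\,x_{i_k}^{(4)}\big)\big\|_\phi$.

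Ties are broken by a fixed rule that uses only the input of the step. If a step fails, every $\hat\pi_i$ is set to $\mathbf 1/K$. The algorithm solves polynomially many convex programs of polynomial size, which we treat as solved exactly.

## 3 Consistency under MMSB

Put

$$\sigma=\min\{1,\sigma_K(\tilde P)\},\qquad\lambda=\lambda_K(\Pi'\Pi),\qquad\tau=(\rho\sigma^2\lambda)^{-1/2}.$$

Assume that

- (A1) $\sigma_K(\Omega)\ge C_0\sqrt{\rho n}$.
- (A2) $\tau\sqrt m\le1/C_0$.

Since $\sigma_K(\Omega)\ge\rho\sigma\lambda$ and $\lambda\le n/K$, both follow from

$$\rho\sigma^2\lambda\ge C_0^2\,(n/\lambda+\log n).\tag{3.1}$$

Assumption (A2) implies

$$n\ge\lambda\ge\rho\lambda\ge C_0^2m.\tag{3.2}$$

"With high probability" (w.h.p.) means with probability, possibly conditional, at least $1-Cn^{-\alpha-1}$. By (3.2), a bounded number of such events hold together with probability at least $1-n^{-\alpha}$.

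The noise in a direction $g\in\mathbb R^K$ is measured by the norm

$$|g|_*=\rho^{-1/2}\|(\Pi'\Pi)^{-1/2}\tilde P^{-1}g\|\le\tau\|g\|.$$

**Lemma 3.1** (Row-wise error of the views). *Assume (A1) and (A2). Condition on the partition and on the edges inside groups. W.h.p. these determine an invertible matrix $G$ for which there is a decomposition*

$$y_i^{(t)}:=Gx_i^{(t)}=\pi_i+\xi_i^{(t)}+r_i^{(t)}$$

*with the following properties.*

*(a) The arrays $(x^{(t)},\xi^{(t)})$, $t\in[4]$, depend on four disjoint sets of edges, and $\hat\Omega$ and $R$ depend only on the first set. For fixed $z\in\mathbb R^n$, $g\in\mathbb R^K$ and $0<u\le\rho\lambda$,*

$$\mathbb P\Big(\Big|\sum_iz(i)\,g'\xi_i^{(t)}\Big|>C\sqrt u\,\|z\|\,|g|_*\Big)\le2e^{-u}.$$

*(b) W.h.p., $|g'\xi_i^{(t)}|\le C\sqrt m\,|g|_*$ and $|g'r_i^{(t)}|\le4|g|_*$ for all $i,t,g$.*

*(c) W.h.p., $\hat\Omega(i,j)=\rho\,(y_i^{(1)})'\hat Py_j^{(1)}$ for a matrix $\hat P$ with $\|\hat P-\tilde P\|\le4\tau$.*

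*(d) W.h.p., $C_1^{-1}|g|_*\le\|RG'g\|\le C_1|g|_*$ for all $g$, where $C_1\ge1$ is an absolute constant.*

*Parts (a)–(c) remain true if the rows of $\Pi$ are nonnegative with sums at most $1$.*

**Lemma 3.2** (Nearly pure nodes). *Assume (A1) and (A2). W.h.p., after relabelling the communities, $\max_k\|\pi_{i_k}-e_k\|_1\le C\tau\sqrt{\log n}$.*

Lemma 3.2 loses no power of $K$, although it is an $l_1$ bound. Let $\eta_i(s)$ be the mass of $\pi_i$ outside its $s$ largest entries. Our main result is the following.

**Theorem 3.3.** *Under MMSB with (A1) and (A2), with probability at least $1-n^{-\alpha}$ there is a permutation matrix $\mathcal P$ such that, for all $i\in[n]$ and $s\in[K]$,*

$$\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\le C\sqrt{\frac{s\,\big(s\log(eK/s)+\log n\big)}{\rho\,\sigma^2\,\lambda_K(\Pi'\Pi)}}+3\eta_i(s).$$

*In particular, $\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\le C\tau\sqrt{K(K+\log n)}$.*

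**Remark 3.4** (Comparison to Theorem 3.4 of [18]). Because $\sigma_K(\tilde P)\le\sqrt K$, the rate in (1.1) is at least $\kappa^{3/2}(\Pi'\Pi)\,\tau\sqrt{Kn\log n/\lambda}$. It can be below a small constant only when (3.1) holds. It also dominates our rate up to a constant, since $n/\lambda\ge K$. So Algorithm 2 satisfies (1.1) in every case. The gain can be polynomial in $n$ even for $K=2$. For constant $\rho,\sigma$ and $\lambda=n^{2/3}$, the rate in (1.1) diverges, while ours is $n^{-1/3}\sqrt{\log n}$.

**Corollary 3.5.** *Suppose that $\lambda\ge n/(8K)$, that $\rho n\sigma^2\ge 64C_0^2(K^2+K\log n)$, and that every node belongs to at most $s$ communities. Then with probability at least $1-n^{-\alpha}$,*

$$\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1\le\frac{Cs}{\sigma}\sqrt{\frac{K\log n}{\rho n}}.$$

Indeed, (3.1) holds and $\phi(s)^2\le3s\log n$.

**Remark 3.6** (Comparison to Theorem 3.2 of [11]). For balanced networks, that theorem requires $\rho n\sigma^2\gg K^3\log n$. For bounded $s$, Corollary 3.5 requires only $\rho n\sigma^2\gtrsim K^2+K\log n$, and its error is smaller by a factor $K$.

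## 4 Separation condition and threshold

In this section $\sigma$ and $\lambda$ are given numbers. Let $\mathcal M$ be the set of MMSB parameters with sparsity parameter $\rho$, $\sigma_K(\tilde P)\ge\sigma$, $\lambda_K(\Pi'\Pi)\ge\lambda$, and at most $s$ nonzero entries in each row of $\Pi$. Define

$$\ell(\hat\Pi,\Pi)=\min_{\mathcal P}\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,\qquad\mathcal R=\inf_{\hat\Pi}\sup_{\mathcal M}\mathbb E\,\ell(\hat\Pi,\Pi).$$

The infimum is over all estimators with rows in $\Delta_K$.

**Theorem 4.1.** *Let $n$ exceed an absolute constant, and let $2\le s\le K$, $0<\rho,\sigma\le1/2$ and $1\le\lambda\le n/(8K)$. Set*

$$\psi=\min\Big\{1,\sqrt{\frac{s(s\log(eK/s)+\log n)}{\rho\sigma^2\lambda}}\Big\}.$$

*The following hold with absolute constants.*

*(a) $\mathcal R\ge c\psi$.*

*(b) If $\rho\sigma^2\lambda^2\le n/640$, then $\mathcal R\ge c$.*

*(c) If $\rho\sigma^2\lambda^2\ge2C_0^2n$, then Algorithm 2 has risk at most $C\psi$ on $\mathcal M$.*

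*Parts (a) and (b) hold even when $\tilde P=\sigma I+(1-\sigma)\mathbf 1\mathbf 1'$ is known.*

***Separation condition.*** Take this $\tilde P$ and $\lambda=n/(8K)$. Write $p_{\rm in}=\rho$ and $p_{\rm out}=\rho(1-\sigma)$, so that $D:=(p_{\rm in}-p_{\rm out})/\sqrt{p_{\rm in}}=\sigma\sqrt\rho$. By Theorem 4.1, $\mathcal R\to0$ if

$$D\gg\sqrt{\frac{Ks(s\log(eK/s)+\log n)}{n}}\qquad\text{and}\qquad D\ge\frac{12C_0K}{\sqrt n}.$$

Both conditions are necessary, the second with a smaller constant. For bounded $K$ they reduce to the condition $D\gg\sqrt{\log n/n}$ used in [18].

***Threshold.*** The second condition has the scale of the Kesten–Stigum bound [8], and the risk can jump there. For bounded $s$ and $K\gg\log n$, multiplying $D$ by a constant takes $\mathcal R$ from order $1$ to order $\sqrt{\log n/K}$. Without overlap, exhaustive search can succeed well below this scale [7]. Once two memberships per node are allowed, no estimator does so uniformly over $\mathcal M$.

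## 5 Degree corrected mixed membership model

Under DCMM, $\Omega=\Theta\Pi\tilde P\Pi'\Theta$, where $\Theta$ is diagonal with positive entries $\theta_i$. We assume (I1), (I2), that $\tilde P$ has unit diagonal, and that $\rho:=\theta_{\max}^2\tilde P_{\max}\le1$. Here $\tilde P_{\max}$ is the largest entry of $\tilde P$. As in [18], we treat it as a constant, on which $C$ may now depend. Put $\gamma=\theta_{\max}/\theta_{\min}$.

The points $x_i=x_i^{(1)}$ now lie near a cone. A linear program finds a suitable cross-section.

**Algorithm 3.** Input: $A$, $K$. Output: $\hat\Pi_*$.

1. Run Algorithm 1 and set $q_i=\sqrt{\max\{\hat\Omega(i,i),0\}}$.
2. Let $h$ minimize $\max_ih'x_i$ subject to $h'x_i\ge q_i$ for all $i$. Set $\bar x_i=x_i/(h'x_i)$.
3. Run Algorithm 4 on the points $\bar x_i$ with $\mathcal B=\mathbb R^K$. Set $i_k=\arg\max_if_k'\bar x_i$.
4. Let $\hat B$ have columns $x_{i_k}/q_{i_k}$. Row $i$ of $\hat\Pi_*$ is the positive part of $\hat B^{-1}x_i$, rescaled to sum to one.

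### 5.1 Consistency under DCMM

**Theorem 5.1.** *Under DCMM with (A1), with probability at least $1-n^{-\alpha}$,*

$$\ell(\hat\Pi_*,\Pi)\le\frac{C\gamma^3}{\min\{1,\sigma_K(\tilde P)\}}\sqrt{\frac{K(K+\log n)}{\lambda_K(\Pi'\Theta^2\Pi)}}.$$

**Remark 5.2** (Comparison to Theorem 5.9 of [18] and to [11]). Let $\sigma=\sigma_K(\tilde P)\le1$ and $\kappa=\kappa(\Pi'\Pi)$. In units of $1/(\sigma\theta_{\min}\sqrt n)$, the rate in [18] is at least $\gamma^{16}\kappa^6K^6\sqrt{\log n}$. Ours is at most $\gamma^3\kappa^{1/2}K\sqrt{K+\log n}$. It is minimax optimal for bounded $\gamma$, because the instances in Theorem 4.1(a) are DCMM instances with $\Theta=\sqrt\rho I$. For balanced networks with severe degree heterogeneity, [11] has the better dependence on the degrees.

## 6 Conclusion

Under MMSB we have found the minimax row-wise error as a function of $(n,K,s,\rho,\sigma,\lambda)$, outside a constant-factor window around $\rho\sigma^2\lambda^2=n$. The guarantee is for a new estimator, which costs more to compute than SPACL. We have not determined the exact threshold constant, or whether adaptation to $s$ is possible under DCMM.

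## References

[1] E. Airoldi, D. Blei, S. Fienberg and E. Xing. Mixed membership stochastic blockmodels. *JMLR* 9, 2008.

[2] A. Anandkumar, R. Ge, D. Hsu and S. Kakade. A tensor approach to learning mixed membership community models. *JMLR* 15, 2014.

[3] S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

[4] P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 2018.

[5] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Ann. Statist.* 50, 2022.

[6] E. Candès and T. Tao. The Dantzig selector. *Ann. Statist.* 35, 2007.

[7] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR* 17, 2016.

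[8] B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[9] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15, 2014.

[10] J. Jin, Z. T. Ke and S. Luo. Mixed membership estimation for social networks. *J. Econometrics* 239, 2024.

[11] Z. T. Ke and J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

[12] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[13] X. Mao, P. Sarkar and D. Chakrabarti. Overlapping clustering models, and one (class) SVM to bind them all. *NeurIPS*, 2018.

[14] X. Mao, P. Sarkar and D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. *JASA* 116, 2021.

[15] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

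[16] F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.

[17] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

[18] H. Qing. A useful criterion on studying consistent estimation in community detection. arXiv:2109.14950.

[19] M. Rosenbaum and A. Tsybakov. Sparse recovery under matrix uncertainty. *Ann. Statist.* 38, 2010.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Vertex hunting algorithm

Fix $\epsilon=1/200$.

**Algorithm 4.** Input: $x_1,\dots,x_n\in\mathbb R^K$ and a closed convex set $\mathcal B$ containing $0$.

1. Let $\mathcal F=\{f\in\mathcal B:-\epsilon\le f'x_j\le1+\epsilon\text{ for all }j\}$. Compute $d(i,j)=\sup_{f\in\mathcal F}f'(x_j-x_i)$ for all $i,j$.
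2. For $i=1,\dots,n$, look for an $f\in\mathcal F$ with
$$f'x_i\ge1-\epsilon,\qquad f'x_j+d(i,j)\le1+7\epsilon\ \text{ for all }j.\tag{A.1}$$
If one is found, keep it provided that $\max_j(f+\tilde f)'x_j\le1+46\epsilon$ for every $\tilde f$ already kept.
3. If exactly $K$ vectors were kept, report success and return them.

**Lemma A.1.** *Let $w_1,\dots,w_n\in\Delta_K$, with $w_{p_k}=e_k$ for some indices $p_1,\dots,p_K$. Let $T$ be invertible, and suppose that every $f=T'g\in\mathcal F$ satisfies $\max_j|f'x_j-g'w_j|\le\epsilon$.*

*(a) If Algorithm 4 succeeds, its output $f_k=T'g_k$ can be ordered so that $g_k(k)-g_k(l)\ge1/2$ for all $l\ne k$.*

*(b) If $T'e_k\in\mathcal F$ for all $k$, then it succeeds.*

*(c) In case (a), suppose that $i$ maximizes numbers $z_j$ with $\max_j|z_j-g_k'w_j|\le\delta$. Then $\|w_i-e_k\|_1\le8\delta$.*

*Proof.* (a) A solution $f=T'g$ of (A.1) has $g'w_i\ge1-2\epsilon$, so $g(k)\ge1-2\epsilon$ for some $k$. If $f$ and $\tilde f=T'\tilde g$ are both kept, evaluation at $p_k$ gives $g(k)+\tilde g(k)\le1+48\epsilon$. Hence $\tilde g(k)\le50\epsilon=1/4$. The $K$ kept vectors therefore have distinct indices $k$, and the claim follows.

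(b) Evaluation at the nodes $p_l$ shows that $g\in[-2\epsilon,1+2\epsilon]^K$ whenever $T'g\in\mathcal F$. Therefore

$$d(p_k,j)\le(1-w_j(k))(1+4\epsilon)+2\epsilon\le1-w_j(k)+6\epsilon,$$

and $T'e_k$ solves (A.1) for $i=p_k$.

Testing with $T'e_l$ gives $d(i,p_l)\ge1-w_i(l)-2\epsilon$. So any solution $T'g$ of (A.1) satisfies $g(l)\le w_i(l)+10\epsilon$ for all $l$. Take $k$ with $g(k)\ge1-2\epsilon$. Then $w_i(k)\ge1-12\epsilon$, and $g(l)\le22\epsilon$ for $l\ne k$. Call this unique $k$ the type of the solution. Every solution for $i=p_k$ has type $k$.

A solution of type $k$ has $f'x_j\le w_j(k)+23\epsilon$ for all $j$, and $f'x_{p_k}\ge1-3\epsilon$. Thus two solutions pass the test in step 2 exactly when their types differ. One solution of each type is kept.

(c) We have $g_k(k)-2\delta\le g_k'w_i\le g_k(k)-(1-w_i(k))/2$, and $\|w_i-e_k\|_1=2(1-w_i(k))$. ∎

## Appendix B: Proof of consistency under MMSB

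Write $P=\tilde P$, $M=\Pi'\Pi$ and $W=A-\mathbb EA$. We use four standard facts.

- *Spectral norm* [12, Theorem 5.2]. If all edge probabilities are at most $\rho$ and $\rho n\ge\log n$, then $\|W\|\le C\sqrt{\rho n}$ w.h.p. This holds for $A$ itself, without regularization.
- *Matrix Chernoff* [20, Theorem 1.1]. If $X_i$ are independent $K\times K$ matrices with $0\preceq X_i\preceq BI$ and $\sum\mathbb EX_i=\mu I$, then $\sum X_i\succeq\mu I/2$ with probability at least $1-Ke^{-\mu/(8B)}$.
- *Bernstein.* A sum of independent centered variables bounded by $B$, with total variance at most $v$, exceeds $\sqrt{2vu}+2Bu/3$ in modulus with probability at most $2e^{-u}$.
- *Nets.* The unit sphere of $\mathbb R^d$ has a $\frac12$-net of size at most $5^d$ and a $\frac14$-net of size at most $9^d$. The norm of a linear form is at most twice its maximum over the first. The norm of a bilinear form is at most twice its maximum over pairs from the second.

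### B.1 Proof of Lemma 3.1

*The matrices $V_b$.* The matrix $U=\Pi M^{-1/2}$ has orthonormal columns, and its rows have squared norm at most $1/\lambda$. Let $U_b=U(S_b,:)$. By matrix Chernoff and (3.2), w.h.p. $U_b'U_b\succeq I/26$ for all $b$. Since $\Omega(S_b,S_b)=U_b(U'\Omega U)U_b'$, its $K$-th singular value is at least $\sigma_K(\Omega)/26$.

Also $\|\mathbb EA-\Omega\|\le\rho$, so w.h.p. $\|(A-\Omega)(S_b,S_b)\|\le C\sqrt{\rho n}$ for all $b$. These events depend only on the partition and the edges inside groups. We fix a realization on which they hold.

Let $Q$ be the projector onto the range of $U_b$, and let $\hat\Lambda_b$ hold the eigenvalues belonging to $\hat U_b$. Then

$$(I-Q)\hat U_b=(I-Q)\,(A-\Omega)(S_b,S_b)\,\hat U_b\hat\Lambda_b^{-1}.$$

By Weyl's inequality and (A1), this has norm at most $1/8$. So $Q\hat U_b$ is feasible in step 2 of Algorithm 1. Its $i$-th row has squared norm at most $Q(i,i)\le26/\lambda$. Hence the rows of $V_b$ have norm at most $\sqrt{26/\lambda}$.

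Moreover $\|V_b\|\le5/4$, and $\|QV_bv\|\ge(1-\frac18-\frac14)\|v\|$ for all $v$. Thus $O_b=U_b'V_b$ has singular values in $[1/11,5/4]$. Put

$$G_b=\Pi(S_b,:)'V_b=M^{1/2}O_b,\qquad G=G_0.$$

For all $g$,

$$\tfrac45|g|_*\le\sqrt\rho\,\|(\rho PG_b)^{-1}g\|\le11|g|_*.\tag{B.1}$$

*Part (a).* With $b=(t,a(i)+1)$, define $(\xi_i^{(t)})'=W(i,S_b)V_b(\rho PG_b)^{-1}$. Then

$$A(i,S_b)V_b=(\pi_i+\xi_i^{(t)})'\rho PG_b.\tag{B.2}$$

Let $\mathcal E_t$ be the set of pairs $\{i,j\}$ such that $j\in\bigcup_aS_{(t,a)}$, and either $i\in S_0$ or $a(j)=a(i)+1$. No such pair lies inside a group. The pair determines which endpoint is $j$, because $j\notin S_0$ and $1\ne-1$ in $\mathbb Z_3$. So the sets $\mathcal E_t$ are disjoint. View $t$ uses only $\mathcal E_t$, and $\hat\Omega$ and $R$ use only $\mathcal E_1$.

For the same reason, each pair occurs at most once in $\sum_iz(i)g'\xi_i^{(t)}$. By (B.1), this sum has variance at most $C\|z\|^2|g|_*^2$, and its terms are bounded by $C\|z\||g|_*/\sqrt{\rho\lambda}$. Bernstein's inequality gives (a).

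*The matrices $H_{bd}$.* For $b\ne d$, let $N=V_b'W(S_b,S_d)V_d$. For unit vectors $v,w$, the sum $v'Nw$ has variance at most $C\rho$ and terms bounded by $26/\lambda$. Bernstein's inequality, nets and (3.2) give, w.h.p.,

$$\|N\|\le C(\sqrt{\rho m}+m/\lambda)\le C\sqrt{\rho m}.$$

We can write

$$H_{bd}=\rho\,G_b'(P+E_{bd})G_d,\qquad E_{bd}=\rho^{-1}(G_b')^{-1}NG_d^{-1}.$$

By (3.2), $\|E_{bd}M^{1/2}\|\le C\sqrt{m/(\rho\lambda)}\le\rho^{-1/2}$. Consequently

$$\|E_{bd}\|\le\sigma\tau,\qquad\|E_{bd}P^{-1}g\|\le|g|_*\ \text{ for all }g.\tag{B.3}$$

In particular $H_{bd}$ is invertible.

*Part (b).* The norm $|\cdot|_*$ is Euclidean after a linear change of variables. So (a), with $z=e_i$ and $u=Cm$, and a net give the bound on $\xi_i^{(t)}$. That bound implies $\|\xi_i^{(t)}\|\le C\tau\sqrt m\le1$.

Given $g$, let $h=P(P+E_{0b})^{-1}g$, so that $g-h=E_{0b}P^{-1}h$. By (B.3), $\|g-h\|\le|h|_*$, and hence $|g-h|_*\le\tau|h|_*$. Therefore

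$$\tfrac12|g|_*\le|h|_*\le2|g|_*.\tag{B.4}$$

By (B.2), $g'y_i^{(t)}=h'(\pi_i+\xi_i^{(t)})$. So $|g'r_i^{(t)}|=|(h-g)'(\pi_i+\xi_i^{(t)})|\le4|g|_*$.

*Part (c).* Let $E_1=E_{0b}$, $E_2=E_{db}$ and $E_3=E_{d0}$, with $b,d$ as in step 4. The identity holds with $\hat P=(P+E_1)(P+E_2)^{-1}(P+E_3)$, and

$$\hat P-P=E_1-E_2+E_3+(E_1-E_2)(P+E_2)^{-1}(E_3-E_2).$$

By (B.3) this has norm at most $3\sigma\tau+8\sigma\tau^2\le4\tau$. So far we have used only that the rows of $\Pi$ are nonnegative with sums at most $1$.

*Part (d).* Drop the superscript $(1)$. We have $|Pv|_*\le\tau\|v\|$ for all $v$, and $\|y_j\|\le2$. So (b) gives

$$|y_i'Py_j-\pi_i'P\pi_j|\le C\sqrt m\,(|Py_j|_*+|P\pi_i|_*)\le C\tau\sqrt m.$$

By (I2), $\max_{i,j}\pi_i'P\pi_j=1$. Together with (c), this gives $\rho/2\le\hat\rho\le2\rho$. Finally $H_{0b}^{-1}G'g=(\rho PG_b)^{-1}h$, so (B.1) and (B.4) give (d). ∎

### B.2 Proof of Lemma 3.2

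Let $L_*=C_1\tau$, which lies in $[1/n,1]$. Suppose $L\le2L_*$. By Lemma 3.1(d), every $f=G'g\in\mathcal B$ has $|g|_*\le2C_1^2\tau$. By Lemma 3.1(b),

$$\max_j|f'x_j^{(1)}-g'\pi_j|\le C\tau\sqrt m\le\epsilon.$$

So Lemma A.1 applies with $T=G$ and $w_j=\pi_j$. If also $L\ge L_*$, then each $G'e_k$ lies in $\mathcal B$, and by the last display it lies in $\mathcal F$.

The search therefore stops at some $L\le2L_*$. Its output $f_k=G'g_k$ satisfies Lemma A.1(a) and $|g_k|_*\le C\tau$.

The vectors $g_k$ are independent of view 2. Lemma 3.1(a) with $u=C\log n$, and the bound on $r_j^{(2)}$, give w.h.p.

$$\max_{j,k}|f_k'x_j^{(2)}-g_k'\pi_j|\le C\tau\sqrt{\log n}.$$

Now apply Lemma A.1(c). ∎

### B.3 Proof of Theorem 3.3

We need two further consequences of Lemma 3.1.

**Lemma B.1.** *Fix a view and drop its superscript.*

*(a) Fix distinct nodes $i_1,\dots,i_K$, and let $\Xi$ have rows $\xi_{i_k}'$. W.h.p., $\|\Xi g\|\le C\sqrt m\,|g|_*$ for all $g$.*

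*(b) Fix a $K\times K$ matrix $\Phi$ with $|\Phi v|_*\le B\|v\|$ for all $v$. W.h.p., $\max_j\|\Phi'(y_j-\pi_j)\|_\phi\le CB$.*

*Proof.* (a) Apply Lemma 3.1(a) with $u=Cm$ to the bilinear form $z'\Xi g$ on a pair of nets.

(b) Lemma 3.1(b) gives $\|\Phi'r_j\|_\phi\le\|\Phi'r_j\|\le4B$. Next, $\|\Phi'\xi_j\|_{(s)}$ is the maximum of $(\Phi v)'\xi_j$ over unit vectors $v$ with at most $s$ nonzero entries. Up to a factor 2, it suffices to consider $\binom Ks5^s\le e^{3\phi(s)^2}$ such vectors. Apply Lemma 3.1(a) with $u=(\alpha+7)\phi(s)^2$, which is at most $\rho\lambda$ by (3.2). A union bound over $v$, $j$ and $s$ completes the proof. ∎

Relabel the communities as in Lemma 3.2, and put

$$\delta=\max_k\|\pi_{i_k}-e_k\|_1\le C\tau\sqrt{\log n}\le1/4.$$

The nodes $i_k$ are distinct, and they depend only on views 1 and 2.

*Step 1: the matrix $F$.* Write $F=G'\Phi$, so that $F'x_j^{(t)}=\Phi'y_j^{(t)}$. Lemma B.1(b) for the identity matrix and Lemma 3.1(d) give

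$$J(F)\le J(G')\le C\tau+\delta/\sqrt{\log n}+C_1\tau\le C\tau.$$

Using Lemma 3.1(d) again, we obtain

$$|\Phi v|_*\le C\tau\|v\|\ \text{ for all }v,\qquad\max_k\|\Phi'y_{i_k}^{(3)}-e_k\|_\phi\le C\tau.\tag{B.5}$$

Form $\Xi$ from view 3. Lemma B.1(a) is uniform in $g$, so $\|\Xi\Phi\|\le C\tau\sqrt m\le1/8$, even though $\Phi$ depends on $\Xi$. Expanding $y_{i_k}^{(3)}$ gives

$$\Phi'e_k=e_k-(\Xi\Phi)'e_k+\omega_k,\tag{B.6}$$

where

$$\omega_k=(\Phi'y_{i_k}^{(3)}-e_k)-\Phi'r_{i_k}^{(3)}-\Phi'(\pi_{i_k}-e_k).$$

Let $\beta=\max_k\|\Phi'e_k\|$. The three terms of $\omega_k$ have Euclidean norms at most $C\tau\sqrt m$, $C\tau$ and $\beta\delta$. So $\beta\le9/8+C\tau\sqrt m+\beta/4$, which gives $\beta\le2$. It follows that

$$\|\Phi'(\pi_{i_k}-e_k)\|_\phi\le2\delta/\sqrt{\log n}\le C\tau,\qquad\|\omega_k\|_\phi\le C\tau.\tag{B.7}$$

By (B.6), every $v$ satisfies $v=\Phi'v+(\Xi\Phi)'v-\sum_kv(k)\omega_k$. Hence, for all $v$ and $s$,

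$$\|v\|_{(s)}\le\phi(s)\big(\|\Phi'v\|_\phi+C\tau\|v\|_1\big)+\|v\|/8.\tag{B.8}$$

*Step 2: the final fit.* The matrix $\Phi$ is independent of view 4. By (B.5) and Lemma B.1(b), w.h.p. $\max_j\|\Phi'(y_j^{(4)}-\pi_j)\|_\phi\le C\tau$.

Together with (B.7), this shows that the objective in step 5 differs from $\|\Phi'(\pi_i-w)\|_\phi$ by at most $C\tau$, uniformly in $i$ and $w\in\Delta_K$. Let $v=\hat\pi_i-\pi_i$. Comparing with $w=\pi_i$ gives $\|\Phi'v\|_\phi\le C\tau$. Since $\|v\|_1\le2$, (B.8) yields

$$\|v\|_{(s)}\le C\tau\phi(s)+\|v\|/8\quad\text{for all }s.\tag{B.9}$$

*Step 3: the simplex constraint.* Both $\hat\pi_i$ and $\pi_i$ are probability vectors. Separating the $s$ largest entries of $\pi_i$ from the rest gives

$$\|v\|_1=2\sum_k(\pi_i(k)-\hat\pi_i(k))_+\le2\sqrt s\,\|v\|_{(s)}+2\eta_i(s).\tag{B.10}$$

Outside its $s$ largest entries, $v$ is bounded in modulus by $\|v\|_1/s$. Thus

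$$\|v\|\le\|v\|_{(s)}+\|v\|_1/\sqrt s\le3\|v\|_{(s)}+2\eta_i(s)/\sqrt s.$$

Substituting in (B.9) gives $\|v\|_{(s)}\le C\tau\phi(s)+2\eta_i(s)/(5\sqrt s)$. Then (B.10) gives $\|v\|_1\le C\tau\sqrt s\,\phi(s)+3\eta_i(s)$. ∎

## Appendix C: Proof of Theorem 4.1

Let $\tau=(\rho\sigma^2\lambda)^{-1/2}$. For parts (a) and (b), take $\tilde P=\sigma I+(1-\sigma)\mathbf 1\mathbf 1'$. Then

$$\Omega(i,j)=\rho(1-\sigma+\sigma\pi_i'\pi_j)\in[\rho/2,\rho].$$

Note that $\lceil\lambda\rceil\le2\lambda$ and $K\lceil\lambda\rceil\le n/4$.

### C.1 Part (a)

We use Fano's method [21, Theorem 2.5]. Suppose that parameters indexed by $0,\dots,N$, with $N\ge2$, are pairwise at distance at least $\mu$. Suppose also that $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log N)/16$ for all $j$. Then the minimax risk is at least $c\mu$.

Give each community $\lceil\lambda\rceil$ fixed pure nodes. This ensures $\lambda_K(\Pi'\Pi)\ge\lambda$. It also makes the identity permutation optimal in the distance $\ell$ between two such matrices. At least $3n/4$ nodes remain, and we call them free.

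Suppose all free nodes but one have membership $\bar\pi$, and the exceptional row is changed by a vector $d$ with $d'\mathbf 1=d'\bar\pi=0$. Since $\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$, the two laws satisfy

$$\mathrm{KL}\le4\rho\sigma^2\lceil\lambda\rceil\|d\|^2\le8\|d\|^2/\tau^2.\tag{C.1}$$

*The term $s\log n$.* Let $s_0=2\lfloor s/2\rfloor$ and let $\bar\pi$ be uniform on $[s_0]$. Let $d$ equal $\mu/s_0$ on half of $[s_0]$, $-\mu/s_0$ on the other half, and $0$ elsewhere.

In the base parameter all free nodes have membership $\bar\pi$. Each alternative moves one free node to $\bar\pi+d$. There are at least $3n/4$ alternatives, all distances equal $\mu$, and $\mathrm{KL}\le8\mu^2/(s_0\tau^2)$. Fano's method applies with $\mu=\min\{1,c\tau\sqrt{s\log n}\}$.

*The term $s^2\log(eK/s)$.* If $s<64$, this term is at most $Cs\log n$. Otherwise let $h=\lfloor s/8\rfloor$, so that $4h\le K-1$. By [15, Lemma 4.10], there is a set of vectors $w\in\{0,1\}^{K-1}$ of weight $h$, with pairwise Hamming distances at least $h/2$, whose cardinality has logarithm at least

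$$0.233\,h\log((K-1)/h)\ge cs\log(eK/s).$$

Take $\bar\pi=e_K$, and give one fixed free node the membership $(1-\mu)e_K+(\mu/h)(w',0)'$. Distances are at least $\mu/2$, and (C.1) gives $\mathrm{KL}\le16\mu^2/(h\tau^2)$. Fano's method applies with $\mu=\min\{1,c\tau s\sqrt{\log(eK/s)}\}$.

The larger of the two bounds is at least $c\psi$. ∎

### C.2 Part (b)

Give each of the communities $3,\dots,K$ exactly $\lceil\lambda\rceil$ pure nodes. Every other node has membership

$$\pi_j=\tfrac{1+u_j}2e_1+\tfrac{1-u_j}2e_2.$$

We define two priors. For four of these nodes, $(u_1,\dots,u_4)$ equals $(1,-1,0,0)$ under the first prior and $(0,0,1,-1)$ under the second. The remaining $N\ge n/2$ nodes have $u_j=\mu\varepsilon_j$, with independent uniform signs $\varepsilon_j$ and $\mu^2=4\lambda/N\le1$.

In the basis $(e_1\pm e_2)/\sqrt2$, these $N$ nodes contribute

$$\frac N2\begin{pmatrix}1&\mu\bar\varepsilon\\\mu\bar\varepsilon&\mu^2\end{pmatrix}\succeq\frac N2(1-|\bar\varepsilon|)\mu^2I$$

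to $\Pi'\Pi$, where $\bar\varepsilon$ is the mean sign. So the parameter lies in $\mathcal M$ when $|\bar\varepsilon|\le1/2$. This fails with probability at most $2e^{-N/8}$.

Two nodes supported on communities 1 and 2 are joined with probability $p+\rho\sigma u_iu_j/2$, where $p=\rho(1-\sigma/2)$. No other edge probability depends on $u$. Let $\mathbb Q$ be the law for $u\equiv0$, and let $\mathbb P_1,\mathbb P_2$ be the two mixtures. Put

$$\nu=\frac{(\rho\sigma/2)^2}{p(1-p)}\le\frac23\rho\sigma^2\le\frac1{12}.$$

Draw $u$ and $\tilde u$ independently from prior $k$, and let $w_j=u_j\tilde u_j$. Then

$$1+\chi^2(\mathbb P_k,\mathbb Q)=\mathbb E\prod_{i<j}(1+\nu w_iw_j)\le\mathbb E\exp\Big(\nu\sum_{i<j}w_iw_j\Big).$$

We have $\sum_jw_j=2+\mu^2Y$, where $Y$ is a sum of $N$ independent signs. Hence

$$\sum_{i<j}w_iw_j\le\tfrac12\big[(2+\mu^2Y)^2-2\big]\le2+\tfrac32\mu^4Y^2.$$

For $0\le2bN<1$ we have $\mathbb Ee^{bY^2}\le(1-2bN)^{-1/2}$. Here $2bN=3\nu\mu^4N\le64\rho\sigma^2\lambda^2/n\le0.1$. Therefore $1+\chi^2\le e^{1/6}/\sqrt{0.9}<5/4$.

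Each mixture is thus within total variation distance $1/4$ of $\mathbb Q$, so $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/2$. The largest entry of $\pi_1$ is $1$ under the first prior and $1/2$ under the second. Consider the test that compares the largest entry of $\hat\pi_1$ with $3/4$. Under one of the priors it errs with probability at least $1/4$, and an error forces $\ell\ge1/4$. Hence $\mathcal R\ge1/16-4e^{-N/8}$. ∎

### C.3 Part (c)

If $\rho\sigma^2\lambda<2C_0^2\log n$, then $\psi$ is bounded below by an absolute constant, and $\ell\le2$ suffices. Otherwise (3.1) holds throughout $\mathcal M$. Theorem 3.3 with $\alpha=1$ then bounds the risk by $C\tau\sqrt s\,\phi(s)+2/n$. Since $1/n\le\tau$ and $\ell\le2$, the claim follows. ∎

## Appendix D: Proof of consistency under DCMM

We prove Theorem 5.1. Write $\Omega=\rho ZPZ'$, with $Z=\Theta\Pi/\theta_{\max}$ and $P=\tilde P/\tilde P_{\max}$. Define $\tau$ from $(\rho,P,Z)$. Then

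$$\tau\le\frac{C}{\min\{1,\sigma_K(\tilde P)\}\sqrt{\lambda_K(\Pi'\Theta^2\Pi)}}.$$

Let $\delta=\gamma\tau\sqrt{Km}$. It suffices to prove $\ell\le C\gamma^2\delta$. Since $\ell\le2$, we may assume that $\gamma^2\delta$ is below a small constant. Then (A2) holds, and Lemma 3.1(b) and (c) apply with $(Z,P)$ in place of $(\Pi,\tilde P)$. With $T_0=\theta_{\max}G$, they give

$$T_0x_i=\theta_i(\pi_i+\zeta_i),\qquad\|\zeta_i\|_1\le C\delta,\qquad q_i^2=\theta_i^2\big(\pi_i'\tilde P\pi_i+O(\delta)\big).\tag{D.1}$$

*The cross-section.* Write $h=T_0'u$, so that $h'x_i=\theta_iu'(\pi_i+\zeta_i)$. The choice $u=2\tilde P_{\max}^{1/2}\mathbf 1$ is feasible, with objective at most $C\theta_{\max}$. At a pure node $i$ of community $k$, the minimizer therefore satisfies

$$3/4\le u'(e_k+\zeta_i)\le C\gamma.$$

This gives first $\|u\|_\infty\le C\gamma$, and then $u(k)\ge1/2$ for all $k$.

Let $T=\mathrm{diag}(u)T_0$ and $w_i=\mathrm{diag}(u)\pi_i/(u'\pi_i)$. The vectors $w_i$ lie in $\Delta_K$ and have the same pure nodes as $\Pi$. Since

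$$T\bar x_i=\frac{\mathrm{diag}(u)(\pi_i+\zeta_i)}{u'(\pi_i+\zeta_i)}$$

and $u'\pi_i\ge1/2$, we get $\|T\bar x_i-w_i\|_1\le C\gamma\delta$.

*The vertices.* For $f=T'g$ we have $|f'\bar x_j-g'w_j|\le C\gamma\delta\|g\|_\infty$. If $f\in\mathcal F$, evaluation at the pure nodes gives $\|g\|_\infty\le2$, so this error is at most $\epsilon$. The same bound shows that $T'e_k\in\mathcal F$ for all $k$.

By Lemma A.1, after relabelling, $\|w_{i_k}-e_k\|_1\le C\gamma\delta$. Since $\pi_i(l)\le C\gamma\,w_i(l)$ for all $l$, it follows that $\|\pi_{i_k}-e_k\|_1\le C\gamma^2\delta$.

*The memberships.* As $\tilde P$ has unit diagonal, (D.1) gives $q_{i_k}=\theta_{i_k}(1+O(\gamma^2\delta))$. So $T_0\hat B=I+E$, where each column of $E$ has $l_1$ norm at most $C\gamma^2\delta$. By a Neumann series,

$$\theta_i^{-1}\hat B^{-1}x_i=(I+E)^{-1}(\pi_i+\zeta_i)$$

is within $C\gamma^2\delta$ of $\pi_i$ in $l_1$. Taking the positive part does not increase this distance, and rescaling to sum one at most doubles it. ∎
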